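# A Short Proof of the Characterization of Local Maxima in the Motzkin–Straus Program

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $A$ be the adjacency matrix of a finite simple graph. Gibbons, Hearn, Pardalos and Ramana characterized the local maxima of $x^TAx$ on the standard simplex in terms of a partition into stable sets. We give a short, self-contained proof of both directions of their theorem. Sufficiency comes from the inequality $(p-m)^2\ge 0$. Necessity comes from one exchange of mass and a comparison of two nested sets of equal mass. No induction, semidefiniteness lemma or general optimality theorem is used. Their characterizations of second order points and of strict and isolated local maxima follow as corollaries.

## 1 Introduction

### 1.1 The Problem of Interest

For a graph $G$ with adjacency matrix $A$, the *Motzkin–Straus program* is

$$\boxed{\begin{array}{ll} \max & f(x):=x^TAx/2 \\ \text{s.t.} & e^Tx=1 \\ & x\ge 0, \end{array}} \tag{P}$$

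where $e$ is the all-ones vector. Motzkin and Straus [8] showed that its optimal value is $(1-1/\omega)/2$, where $\omega$ is the largest size of a clique in $G$.

The main theorem of Gibbons, Hearn, Pardalos and Ramana [4, Theorem 2] describes all local maxima of **P**, strict or not, and shows that they can be recognized in polynomial time. Their proof has three stages:

1. a structure lemma, proved by induction, for graphs whose adjacency matrix is negative semidefinite on a certain cone;
2. a classification of the second order points of **P**;
3. a perturbation estimate that balances linear terms against quadratic ones.

This paper proves the same theorem directly, without passing through these stages. The statement is theirs, and the contribution here is the proof. Results of [4] are numbered as in the technical report.

### 1.2 Notation

The graph $G$ is simple, with vertex set $V=\{1,\dots,n\}$. Adjacency is written $u\sim v$ and nonadjacency $u\not\sim v$. In particular, $u\not\sim u$. A set is *stable* if it contains no edge. The subgraph induced by $X\subseteq V$ is $G[X]$, and $e_u$ is the $u$th unit vector.

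Let $\Delta_n$ be the feasible set of **P**. The *mass* of $X\subseteq V$ under a vector $x$ is $x(X):=\sum_{u\in X}x_u$. For $x\in\Delta_n$, put

$$g(x):=1-2f(x)=\sum_{(u,v):\ u\not\sim v}x_ux_v. \tag{1}$$

The sum runs over ordered pairs, including those with $u=v$. Maximizing $f$ is the same as minimizing $g$.

Throughout, $\bar x$ is a fixed point of $\Delta_n$, and we define

$$\begin{aligned}
S&:=\{u \mid \bar x_u>0\},\\
d_v&:=1-(A\bar x)_v=\textstyle\sum_{w\not\sim v}\bar x_w && (v\in V),\\
m&:=\textstyle\min_v d_v,\\
W&:=\{v \mid d_v=m\},\\
N_v&:=\{w\in W \mid w\not\sim v\} && (v\in V).
\end{aligned}$$

Thus $W$ is the set on which $A\bar x$ is largest, and $N_v$ is the set of non-neighbors of $v$ in $W$. Since $g(\bar x)=\sum_u\bar x_ud_u$ and $d_u\ge\bar x_u$, we have

$$S\subseteq W\quad\Longrightarrow\quad g(\bar x)=m>0\ \text{ and }\ \bar x(N_v)=d_v\ \text{ for all } v\in V. \tag{2}$$

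### 1.3 Optimality and Related Conditions

The point $\bar x$ is a *local maximum* if $f(x)\le f(\bar x)$ for all $x\in\Delta_n$ close enough to $\bar x$. It is *strict* if the inequality is strict for all nearby $x\ne\bar x$. It is *isolated* if some neighborhood of it contains no other local maximum.

Two more notions are needed only for the corollaries. We call $\bar x$ a *first order point* if, for some $\lambda$, the vector $\lambda e-A\bar x$ is nonnegative and vanishes on $S$. This says exactly that $S\subseteq W$. A first order point is a *second order point* if $y^TAy\le0$ for every $y$ that vanishes outside $S$ and has $e^Ty=0$.

### 1.4 Outline of the Paper

The exchange of mass is carried out in §2, and the theorem is proved in §3. Strict and isolated maxima are treated in §3.1, and second order points in §4. In §5 the proof is compared with earlier work.

## 2 A Key Exchange Lemma

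The lemma below moves mass from one vertex to two. The same direction serves as a test vector in the proof of [4, Lemma 1].

**Lemma 1** *If $\bar x$ is a local maximum of* **P**, *then $S\subseteq W$, and $N_u$ is stable for every $u\in S$.*

**Proof:** Let $u\in S$ and $v,w\in W$, not necessarily distinct. The point $x^t:=\bar x+t(e_v+e_w-2e_u)$ is feasible for $0\le t\le\bar x_u/2$, and

$$f(x^t)-f(\bar x)=2t\,(d_u-m)+t^2\,(A_{vw}-2A_{uv}-2A_{uw}). \tag{3}$$

This is nonpositive for small $t>0$, so $d_u\le m$, that is, $u\in W$. If $v,w\in N_u$, the right side now reduces to $t^2A_{vw}$, so $v\not\sim w$. □

## 3 Local Optimality

**Theorem 1** ([4, Theorem 2]) *A point $\bar x\in\Delta_n$ with support $S$ is a local maximum of* **P** *if and only if there is a positive integer $l$ for which the following hold, where $\lambda:=1-1/l$ and $T:=\{u\notin S\mid (A\bar x)_u=\lambda\}$.*

1. *$A\bar x\le\lambda e$.*
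2. *$(A\bar x)_u=\lambda$ for all $u\in S$.*
3. *There are partitions $S=S_1\cup\dots\cup S_l$ and $T=T_1\cup\dots\cup T_l$, with the $T_i$ possibly empty, such that*

   (a) *every $S_i$ is nonempty;*

   (b) *every $S_i\cup T_i$ is stable;*

   (c) *for $i\ne j$, each vertex of $S_i\cup T_i$ is adjacent to each vertex of $S_j$.*

**Proof:** Since $S\neq\emptyset$, conditions *1* and *2* together say that $m=1/l$ and $S\subseteq W$. When they hold, $W=S\cup T$.

**Sufficiency:** The stable sets $W_i:=S_i\cup T_i$ partition $W$. For $u\notin W$, (2) gives $\bar x(N_u)=d_u>m$. Hence every $x\in\Delta_n$ close enough to $\bar x$ has $x(N_u)\ge m$ for all $u\notin W$. For such $x$,

$$\begin{aligned}
g(x)&\ \ge\ \sum_{i=1}^l x(W_i)^2+2\sum_{u\notin W}x_u\,x(N_u)\\
&\ \ge\ \sum_{i=1}^l\bigl(2m\,x(W_i)-m^2\bigr)+2m\sum_{u\notin W}x_u\ =\ 2m-lm^2.
\end{aligned}\tag{4}$$

*Explanation:* The first inequality keeps those terms of (1) whose pair lies within a single $W_i$ or has exactly one member in $W$. The discarded terms are nonnegative. The second inequality uses $p^2\ge 2mp-m^2$ and $x(N_u)\ge m$.

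As $lm=1$, we obtain $g(x)\ge m=g(\bar x)$. So $\bar x$ is a local maximum of **P**.

**Necessity:** By Lemma 1, $S\subseteq W$, so (2) applies. Let $u\in S$ and $v\in N_u$. Since $N_u$ is stable, $N_u\subseteq N_v$. Both sets have mass $m$ under $\bar x$, so their difference contains no vertex of $S$. Thus

$$N_v\cap S=N_u\cap S. \tag{5}$$

Conversely, if $u\in S$ and $v\in W$ satisfy (5), then $u\in N_v$, and so $v\in N_u$.

Now divide $W$ into classes $W_1,\dots,W_l$, putting two vertices in the same class when they have the same non-neighbors in $S$. We have just shown that the class of each $u\in S$ is $N_u$. There are no other classes, because every $v\in W$ has $d_v=m>0$ and therefore has a non-neighbor in $S$.

So each class meets $S$, is stable, and has mass $m$. Adding the masses gives $lm=1$, which proves *1* and *2*. With $S_i:=W_i\cap S$ and $T_i:=W_i\setminus S$, we also have (a) and (b). Finally, by (5), the non-neighbors in $S$ of any $v\in W_i$ are exactly the vertices of $S_i$. This gives (c). □

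The proof also yields two shorter forms of the criterion.

**Corollary 1** *For $\bar x\in\Delta_n$, these statements are equivalent:*

1. *$\bar x$ is a local maximum of* **P**.
2. *$S\subseteq W$, and $N_u$ is stable for every $u\in S$.*
3. *$S\subseteq W$, and the chromatic number of $G[W]$ is at most $1/m$.*

**Proof:** Lemma 1 gives *1* ⇒ *2*. The necessity argument uses only *2*, and it partitions $W$ into $1/m$ stable sets, so *2* ⇒ *3*. Under *3*, the derivation of (4) applies to the $l\le 1/m$ color classes of $G[W]$. It gives $g(x)\ge 2m-lm^2\ge m=g(\bar x)$ for feasible $x$ near $\bar x$. □

In particular, conditions (a) and (c) may be dropped from Theorem 1. For rational $\bar x$, statement *2* can be checked directly in polynomial time, which recovers the polynomial time recognition of local maxima in [4].

### 3.1 Strict and Isolated Local Maxima

Call a nonempty clique $C$ *strictly maximal* if every vertex outside $C$ has at least two non-neighbors in $C$. Let $\chi(C)$ be its characteristic vector. The next result is [4, Theorem 3]. The equivalence of its first two statements was found independently by Pelillo and Jagota [9].

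**Corollary 2** *For $\bar x\in\Delta_n$, these statements are equivalent:*

1. *$\bar x$ is a strict local maximum of* **P**.
2. *$\bar x=\chi(C)/|C|$ for a strictly maximal clique $C$.*
3. *$\bar x$ is an isolated local maximum of* **P**.

**Proof:**

*1* ⇒ *2*. Suppose that $u\in S$ and $v\in N_u\setminus\{u\}$. Then (3), with $w=v$, shows that $f$ is constant on a segment starting at $\bar x$, contrary to strictness. So each class $W_i$ consists of a single vertex of $S$. Hence $W=S$ is a clique and $\bar x=\chi(S)/l$. For $v\notin S$, the inequality $d_v>1/l$ says that $v$ has at least two non-neighbors in $S$.

*2* ⇒ *3*. Here $W=S=C$ and $N_u=\{u\}$ for $u\in C$, so $\bar x$ is a local maximum by Corollary 1. Let $x$ be a local maximum sufficiently close to $\bar x$. By continuity, its support contains $C$, and the largest entries of $Ax$ occur only in $C$. By Lemma 1 applied to $x$, its support is therefore $C$, and $(Ax)_u=1-x_u$ is constant on $C$. Thus $x=\bar x$.

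*3* ⇒ *1*. Choose a relatively open neighborhood of $\bar x$ in $\Delta_n$ on which $f\le f(\bar x)$ and which contains no other local maximum. Any point in it with value $f(\bar x)$ is a local maximum, and so equals $\bar x$. □

A clique that is only maximal need not give a local maximum. Hungerford and Rinaldi [5] gave a counterexample to this assertion, which appears as [4, Corollary 2]. Theorem 1 is not affected.

## 4 Second Order Solutions

In [4], the following result is a step toward the characterization of local maxima. Here it is a consequence.

**Corollary 3** ([4, Theorem 1]) *A point $\bar x\in\Delta_n$ is a second order point if and only if, for some positive integer $l$:*

1. *$G[S]$ is complete $l$-partite, with nonempty parts $S_1,\dots,S_l$.*
2. *$\bar x(S_i)=1/l$ for every $i$.*
3. *$A\bar x\le(1-1/l)e$.*

*In that case the multiplier is $\lambda=1-1/l$, and $f(\bar x)=\lambda/2$.*

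**Proof:** Let $y$ range over the vectors that vanish outside $S$ and have $e^Ty=0$.

If $\bar x$ is a second order point, then $A\bar x$ is constant on $S$, so $f(\bar x+y)-f(\bar x)=y^TAy/2\le0$. The restriction of $\bar x$ to $S$ therefore maximizes the program of $G[S]$. Theorem 1, applied to $G[S]$, gives *1* and shows that $(A\bar x)_u=1-1/l$ on $S$. Since $(A\bar x)_u=1-\bar x(S_i)$ for $u\in S_i$, we get *2*. Since $S\subseteq W$, we get *3*.

Conversely, *1*–*3* give $S\subseteq W$ and $m=1/l$, and

$$y^TAy=(e^Ty)^2-\sum_i y(S_i)^2\le0.$$

The last assertion follows from $\lambda=1-m$ and (2). □

## 5 Concluding Remarks

- The closest earlier argument is that of [4] itself. The form $g$, the direction in (3), and the grouping of terms into squares over stable sets all appear there. Showing that nonadjacency is an equivalence relation at an optimum is also familiar from symmetrization proofs of Turán's theorem, which go back to Zykov (see [1]).

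- Two steps account for the simplification. First, the comparison of masses in (5) produces the whole partition and the value $m=1/l$ together, replacing both the induction and the second order analysis. Second, (4) is evaluated at the nonnegative point $x$ instead of the signed displacement $x-\bar x$, so unwanted terms can be discarded without being estimated.

- The second step also avoids a gap in the report version of [4]. There the displacement $y$ is restricted to $S\cup T$, and the restriction $y_1$ is asserted to satisfy $y_1^TAy_1\le0$, although $e^Ty_1$ need not vanish. For one edge together with an isolated vertex, $\bar x=(\tfrac12,\tfrac12,0)$ and $y=(-t,-t,2t)$ give $y_1^TAy_1=2t^2$.

- Theorem 1 can also be derived from the general criterion of Majthay [7] and Contesse [3] for local optima of quadratic programs. That route imports the general theorem and still needs an analysis of $A$ on a cone, such as [4, Lemma 1]. The proof above needs neither.

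- Among later works, Bomze [2] and Hungerford and Rinaldi [5] characterize the local maxima of regularized versions of **P**. Laurent and Vargas [6, §4 of the March 2021 preprint], working in the complement graph, treat the global maxima and the local maxima supported on cliques. Tang, Zhang, Zhao and Zhao [10] relate the maxima of **P** to multipartite subgraphs. Their text was not available for a comparison of proofs.
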